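# A Short Convergence Proof for Credit-Based Multipath Routing in Wireless Mesh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the primal-dual algorithm of Radunović, Gkantsidis, Key, Rodriguez and Hu for joint flow control, multipath routing and scheduling in wireless mesh networks. We give a short, elementary proof of their convergence theorem for the fluid model. The setting is theirs: utilities are differentiable and strictly concave, an optimal allocation and shadow prices exist, and the credit transfer rate exceeds every optimal flow rate. From any initial state, the flow rates converge to the optimum and the queues converge to a vector of shadow prices. This holds for all queues, not only those on active links. The proof rests on one drift inequality and needs no invariance principle.

## 1 Introduction

A wireless transmission can be overheard by several nodes, and a mesh network can exploit this by spreading each flow over many paths. Radunović et al. [1] (see also [2]) designed an algorithm that does so while maximizing total utility. Nodes pass virtual packets, called credits, according to back-pressure, and sources adjust their rates to their own backlogs. The main theorem of [1], Theorem 2 there, states that in the fluid model the rates converge to the optimum and the queues on active links converge to shadow prices.

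The difficulty lies in the queues. The Lagrangian is strictly concave in the rates but not strictly convex in the prices, so the usual quadratic Lyapunov function can have zero drift away from equilibrium. The standard remedy, adopted in [1], is LaSalle's invariance principle. However, routing, scheduling and the boundary at empty queues all make the dynamics discontinuous. One must therefore choose a version of the principle for such systems, verify its hypotheses, and identify the invariant set.

We avoid all three tasks. The Lyapunov function may be centered at *any* rate vector, even an infeasible one, and the same drift inequality holds for every center. Centering at the optimum shows that the rates converge. From then on, the Lyapunov function converges for every center, since changing the center only adds a function of the rates. The same inequality then says that each limit point of the queues is a vector of shadow prices.

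This paper contributes the following:

- We prove the theorem of [1], under its hypotheses, by following a single trajectory (Section 3.3 and the Appendix). Beyond elementary analysis, the proof uses only the max-flow min-cut theorem.
- We obtain convergence of every queue, so the notion of an active link is not needed (Section 3.3).
- We show by example that the limiting prices can depend on the initial state, and that the bound on the credit transfer rate must be strict (Section 4.1).

## 2 Model

This section recalls the parts of the model of [1] that the theorem involves.

### 2.1 Nodes, Flows and Schedules

Let $\mathcal N$ be a finite set of nodes and $\mathcal C$ a finite set of flows. Flow $c$ runs from $\mathrm{Src}(c)$ to a different node $\mathrm{Dst}(c)$ at rate $f_c\ge0$.

A configuration $\sigma$ specifies the active transmissions, their powers and their PHY rates. Under $\sigma$, packets from node $i$ reach at least one node of $J\subseteq\mathcal N$ at rate $C_{iJ}(\sigma)$. These rates are nonnegative and bounded. If each node $i$ serves one flow $c_i$, the service vector $\mathbf x$ has entries
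$$x^c_{iJ}=1_{\{c=c_i\}}C_{iJ}(\sigma).$$
Let $\mathcal X$ be the convex hull of these vectors and $\mathbf 0$. It is the bounded set of service vectors achievable by time sharing.

### 2.2 Credits and Queues

Node $i$ passes credits of flow $c$ to node $j\ne i$ at rate $y^c_{ij}\ge0$, and we set $y^c_{ii}=0$. It keeps a queue $q^c_i$ of *node credits* and, for each $J\subseteq\mathcal N$, a queue $w^c_{iJ}$ of *transport credits*. By convention $q^c_{\mathrm{Dst}(c)}=0$. We collect all other queues in one vector $\mathbf p=(\mathbf q,\mathbf w)$.

The net inflows to these queues form a vector $\mathbf a(\mathbf f,\mathbf y,\mathbf x)$ with entries
$$a^c_i=f_c1_{\{i=\mathrm{Src}(c)\}}+\sum_j y^c_{ji}-\sum_j y^c_{ij}\quad(i\ne \mathrm{Dst}(c)),\qquad a^c_{iJ}=\sum_{j\in J}y^c_{ij}-x^c_{iJ}. \tag{1}$$
The *back-pressure* on link $(i,j)$, $i\neq j$, is
$$z^c_{ij}=q^c_i-q^c_j-w^c_{ij},\qquad\text{where } w^c_{ij}=\sum_{J\ni j}w^c_{iJ}.$$

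## 3 Optimal Flow Control

We state the optimization problem (Section 3.1), the algorithm (Section 3.2) and the theorem (Section 3.3). Section 3.4 compares our proof with earlier ones.

### 3.1 Utility Maximization and Shadow Prices

Each utility $U_c$ is increasing, strictly concave and differentiable on $(0,\infty)$. We define $U_c(0)$ and $U_c'(0)$ as limits, which may be infinite, as for $U_c=\log$. Write $U(\mathbf f)=\sum_cU_c(f_c)$ and $\mathcal D=\{\mathbf f\ge0: U(\mathbf f)>-\infty\}$. The problem is
$$\max\ U(\mathbf f)\quad\text{s.t.}\quad \mathbf a(\mathbf f,\mathbf y,\mathbf x)\le0,\quad \mathbf f\in\mathcal D,\ \ \mathbf y\ge0,\ \ \mathbf x\in\mathcal X. \tag{2}$$
This is problem (5) of [1]. There $\mathbf x$ may also lie below a point of $\mathcal X$, which changes neither the feasible rates nor the multipliers. We denote the optimal value by $U^*$ and the unique optimal rate vector by $\mathbf f^*$.

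Collecting terms in (1), the Lagrangian of (2) is
$$\begin{aligned}\Lambda(\mathbf f,\mathbf y,\mathbf x;\mathbf p)&=U(\mathbf f)-\mathbf p\cdot\mathbf a(\mathbf f,\mathbf y,\mathbf x)\\&=\sum_c\big(U_c(f_c)-q^c_{\mathrm{Src}(c)}f_c\big)+\mathbf z\cdot\mathbf y+\mathbf w\cdot\mathbf x.\end{aligned} \tag{3}$$

**Definition 1.** *A vector $\mathbf p^*=(\boldsymbol\mu^*,\boldsymbol\xi^*)\ge0$ is a shadow price vector if $\Lambda(\mathbf f,\mathbf y,\mathbf x;\mathbf p^*)\le U^*$ for all $\mathbf f\in\mathcal D$, $\mathbf y\ge0$ and $\mathbf x\in\mathcal X$.*

At an optimal triple we have $\Lambda=U^*-\mathbf p^*\cdot\mathbf a\ge U^*$. So Definition 1 says exactly that complementary slackness holds and that the optimal triple maximizes $\Lambda$. These are the KKT conditions used in [1].

As in [1], we take an optimal triple and a shadow price vector to exist, since the theorem refers to both. Section 4.2 gives a sufficient condition.

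### 3.2 The Algorithm

Fix a credit transfer rate $M>0$ and a gain $\gamma>0$.

**Routing:** Set $y^c_{ij}=M$ if $z^c_{ij}>0$, and $y^c_{ij}=0$ if $z^c_{ij}<0$. If $z^c_{ij}=0$, any value in $[0,M]$ is allowed.

**Scheduling, rate and power control:** Choose any $\mathbf x\in\mathcal X$ that maximizes $\mathbf w\cdot\mathbf x$. Rules (12)–(17) of [1] make such a choice. They maximize $\sum_i\max_c\sum_Jw^c_{iJ}C_{iJ}(\sigma)$ over $\sigma$ and let each node serve its maximizing flow.

**Flow control and queues:** Let $(b)^+_s$ equal $b$ if $s>0$, and $\max\{b,0\}$ if $s=0$. This is the projection of [3], used in the proof in [1] to keep rates and queues nonnegative. The fluid model is, componentwise,
$$\dot f_c=\gamma\big(U_c'(f_c)-q^c_{\mathrm{Src}(c)}\big)^+_{f_c},\qquad \dot{\mathbf p}=\big(\mathbf a(\mathbf f,\mathbf y,\mathbf x)\big)^+_{\mathbf p}. \tag{4}$$

**Definition 2.** *A trajectory is a nonnegative function $(\mathbf f(t),\mathbf p(t))$, continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, such that for almost every $t$ each $U_c'(f_c(t))$ is finite and (4) holds for some $\mathbf y(t),\mathbf x(t)$ obeying the two rules above.*

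Because ties may be resolved arbitrarily, this covers both the rule of [1], which sets $y^c_{ij}=0$ at a tie, and solutions that time-share between tied decisions.

### 3.3 Convergence of Rates and Queues

**Theorem 1.** *In the setting of Sections 2 and 3.1, let $M>\max_cf^*_c$. For every trajectory, whatever its initial state, there is a shadow price vector $(\boldsymbol\mu^*,\boldsymbol\xi^*)$ such that, as $t\to\infty$,*
$$\mathbf f(t)\to\mathbf f^*,\qquad \mathbf q(t)\to\boldsymbol\mu^*,\qquad \mathbf w(t)\to\boldsymbol\xi^*.$$
*In particular, for every flow $c$ and every link $(i,j)$, the queues $q^c_i(t)$, $q^c_j(t)$ and $w^c_{ij}(t)$ are bounded and converge to $\mu^{c*}_i$, $\mu^{c*}_j$ and $\sum_{J\ni j}\xi^{c*}_{iJ}$, where $\mu^{c*}_{\mathrm{Dst}(c)}=0$.*

Theorem 2 of [1] is this statement with the claims about queues restricted to active links.

*Proof.* The complete proof is in the Appendix. It bounds the drift of the squared distance to $(\mathbf g,\mathbf p^*)$, where $\mathbf p^*$ is a shadow price vector and $\mathbf g$ is any rate vector. Taking $\mathbf g=\mathbf f^*$ gives boundedness and convergence of the rates. Letting $\mathbf g$ vary shows that a limit point of the queues is a shadow price vector. Using that limit point as $\mathbf p^*$ gives convergence of the queues. □

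### 3.4 Comparison with Earlier Proofs

The proof in [1] establishes seven auxiliary relations and combines them to show that the drift is nonpositive. It then invokes LaSalle's principle by reference to [3], and bounds the queues along active links by a separate argument. It ends with this bound, and does not show that the queues settle at one price vector.

In our proof, the drift calculation takes three lines, because by (3) routing and scheduling together maximize $\Lambda$ over $0\le\mathbf y\le M$ and $\mathbf x\in\mathcal X$. Boundedness of all queues follows at once.

The shortest related argument we know is that of You and Mallada [9] for general saddle flows. It assumes a continuously differentiable saddle function, which back-pressure does not provide. It also relies on LaSalle's principle and, at the boundary, on an invariance principle for discontinuous systems. Nonsmooth saddle functions can be handled through maximal monotone operators [10]. We replace this machinery with one observation: a convergent function cannot drop by a fixed amount at arbitrarily late times. We need no uniqueness of solutions, continuous dependence on initial data, limiting trajectories or invariant sets.

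## 4 Scope of the Theorem

Here we discuss the hypotheses and the conclusion of Theorem 1. Nothing in this section is used in its proof.

### 4.1 Two Examples

Take nodes $1,2,3$ and one flow from 1 to 3 with $U=\log$. There is one configuration, in which links $(1,2)$ and $(2,3)$ both operate without loss at rate 1. Then $\mathcal X$ is the segment from $\mathbf 0$ to $\bar{\mathbf x}$, where $\bar x_{1J}=1_{\{2\in J\}}$, $\bar x_{2J}=1_{\{3\in J\}}$ and $\bar x_{3J}=0$. We have $f^*=1$ and $U^*=0$. In both examples let $f=y_{12}=y_{23}=1$ and $\mathbf x=\bar{\mathbf x}$, and let unlisted variables be zero. Then $\mathbf a=\mathbf 0$.

First let $M>1$. For $\theta\in[0,1]$ set
$$q_1=w_{1\{3\}}=1,\qquad q_2=w_{2\{3\}}=\theta,\qquad w_{1\{2\}}=1-\theta.$$
Here $\mathbf z\le0$, $z_{12}=z_{23}=0$ and $U'(f)=q_1$, so this state is a constant trajectory. Its queues form a shadow price vector, because the Lagrangian at any rate $g>0$ is at most $\log g-g+1\le0$. Thus the limiting prices can depend on the initial state, even on links that always carry traffic. "The shadow prices" in [1] must be read as *some* shadow price vector.

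Next let $M=1=f^*$, and set $q_1=w_{1\{3\}}=1$ and $q_2=1/2$. Now $z_{12}=z_{23}=1/2$ and no other back-pressure is positive, so we again have a constant trajectory. Its queues are not shadow prices, since $\Lambda$ is unbounded in $y_{12}$. Hence the inequality $M>\max_cf^*_c$ must be strict.

### 4.2 Existence of Prices and Trajectories

The objects that [1] presupposes exist when $\mathcal X$ is compact and some feasible triple $(\mathbf f,\mathbf y,\mathbf x)$ gives every flow a positive rate.

**Prices.** The constraints bound $\mathbf y$ and $\mathbf f$, so by compactness and upper semicontinuity of $U$ the maximum in (2) is attained. A convex program with finite value and affine constraints has multipliers if some feasible point lies in the relative interior of its domain [17, Theorem 28.2]. Count $\mathbf y\ge0$ among the affine constraints, and take $\mathbf x'$ in the relative interior of $\mathcal X$. Then $\frac12(\mathbf f,\mathbf y,\mathbf x+\mathbf x')$ is such a point.

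**Trajectories.** If $\Phi$ is proper, closed and convex and $S$ is Lipschitz, then $\dot{\mathbf u}\in-\partial\Phi(\mathbf u)+S(\mathbf u)$ has a solution from every point in the closure of the domain of $\Phi$. The solution is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$ [18, Proposition 3.12]. Apply this to $\mathbf u=(\mathbf f,\mathbf p)$, with weight $1/\gamma$ on the rate coordinates in the inner product. Take
$$\Phi=-U(\mathbf f)+\max_{0\le\mathbf y\le M,\ \mathbf x\in\mathcal X}(\mathbf z\cdot\mathbf y+\mathbf w\cdot\mathbf x)$$
on the nonnegative orthant, and $+\infty$ elsewhere. Let $S$ consist of the linear terms in (4) that couple $f_c$ and $q^c_{\mathrm{Src}(c)}$. Each coordinate $s$ then satisfies $\dot s=b+n$, where $b$ is the unprojected right side of (4), $n\ge0$, and $n=0$ when $s>0$. Since $\dot s=0$ almost everywhere on $\{s=0\}$, this is (4).

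## 5 Related Work

Back-pressure scheduling is due to Tassiulas and Ephremides [4], and the utility framework to Kelly, Maulloo and Tan [5]. The flow controller and the proof strategy of [1] come from Eryilmaz and Srikant [3]. Stolyar [6] proves convergence of fluid queues to optimal multipliers for a different, greedy primal-dual algorithm.

System (4) is a nonsmooth instance of the saddle flow of Arrow, Hurwicz and Uzawa [7], to whom the quadratic Lyapunov function goes back. Convergence under strictness in one variable is studied through invariance principles in [8, 9, 11], and for nonsmooth functions through monotone operators by Goebel [10]. We do not claim convergence of such flows as a new result. Niederländer and Cortés [12] avoid LaSalle's principle with a strict Lyapunov function, but they use an augmented Lagrangian, which changes the algorithm.

Several of our ingredients are classical. Bounding the drift by a difference of Lagrangian values is standard. It appears in [9] with a saddle point as center, and in the analysis of averaged iterates [13] with arbitrary centers. Step 2 of our proof is the argument behind Barbălat's lemma [14]. Step 5 is the recentering argument associated with Opial [15], also used in [9]. What we add is Step 4, which uses convergence of the rates to apply Barbălat's argument at every center, and so takes the place of the invariance principle.

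## 6 Conclusions

The fluid convergence theorem of [1] follows from one drift inequality, applied first at the optimal rates and then at all rates. Under the original hypotheses, the argument gives convergence of every queue to a shadow price vector, which may depend on the initial state. Like the original theorem, it assumes ideal signaling and optimal scheduling. It does not address the heuristics of [1] for finite generations or 802.11 scheduling.

## References

[1] B. Radunović, C. Gkantsidis, P. Key, P. Rodriguez, and W. Hu, "An optimization framework for practical multipath routing in wireless mesh networks," Microsoft Research Technical Report MSR-TR-2007-81, 2007.

[2] B. Radunović, C. Gkantsidis, P. Key, and P. Rodriguez, "Toward practical opportunistic routing with intra-session network coding for mesh networks," *IEEE/ACM Transactions on Networking*, vol. 18, no. 2, 2010.

[3] A. Eryilmaz and R. Srikant, "Joint congestion control, routing, and MAC for stability and fairness in wireless networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 8, pp. 1514–1524, 2006.

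[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, vol. 37, no. 12, 1992.

[5] F. P. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, pp. 237–252, 1998.

[6] A. L. Stolyar, "Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm," *Queueing Systems*, vol. 50, pp. 401–457, 2005.

[7] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[8] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, vol. 87, pp. 10–15, 2016.

[9] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714, 2020.

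[10] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Systems & Control Letters*, vol. 108, 2017.

[11] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496, 2020.

[12] S. K. Niederländer and J. Cortés, "Distributed coordination for nonsmooth convex optimization via saddle-point dynamics," arXiv:1606.09298, 2016.

[13] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *Journal of Optimization Theory and Applications*, vol. 142, 2009.

[14] I. Barbălat, "Systèmes d'équations différentielles d'oscillations non linéaires," *Revue de Mathématiques Pures et Appliquées*, vol. 4, 1959.

[15] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, 1967.

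[16] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

## Appendix

For $\mathbf f\in\mathcal D$ and $\mathbf p\ge0$ define
$$L(\mathbf f,\mathbf p)=\sup\{\Lambda(\mathbf f,\mathbf y,\mathbf x;\mathbf p): 0\le\mathbf y\le M,\ \mathbf x\in\mathcal X\}.$$
By (3) and boundedness of $\mathcal X$, the function $L$ is continuous, and it is strictly concave in $\mathbf f$. Also by (3), the decisions $(\mathbf y,\mathbf x)$ that the algorithm takes at $\mathbf p$ attain this supremum *for every* $\mathbf f$.

The hypothesis on $M$ enters only through the following lemma.

**Lemma 1.** *Let $M>\max_cf^*_c$ and $\mathbf p\ge0$. Then*

*(a) $L(\mathbf f^*,\mathbf p)\ge U^*$;*

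*(b) $\mathbf p$ is a shadow price vector if and only if $L(\mathbf g,\mathbf p)\le U^*$ for all $\mathbf g\in\mathcal D$.*

*Proof.* Take an optimal triple $(\mathbf f^*,\mathbf y,\mathbf x^*)$, fix $c$, and regard the $y^c_{ij}$ as arc capacities. Sum the constraints $a^c_i\le0$ over any set of nodes containing $\mathrm{Src}(c)$ but not $\mathrm{Dst}(c)$. This shows that every source-destination cut has capacity at least $f^*_c$. The same remains true for the capacities $\min\{y^c_{ij},f^*_c\}$. By the max-flow min-cut theorem [16], there is a flow $\mathbf y^{c*}$ of value $f^*_c$ within these capacities. Doing this for each $c$ gives $\mathbf y^*\le\mathbf y$ with all entries below $M$ and $\mathbf a(\mathbf f^*,\mathbf y^*,\mathbf x^*)\le0$. Hence
$$L(\mathbf f^*,\mathbf p)\ge\Lambda(\mathbf f^*,\mathbf y^*,\mathbf x^*;\mathbf p)\ge U^*, \tag{5}$$
which is (a).

In (b), "only if" is immediate from Definition 1. Conversely, suppose $L(\cdot,\mathbf p)\le U^*$. No $z^c_{ij}$ can be positive, since raising $y^{c*}_{ij}$ to $M$ in (5) would then give $L(\mathbf f^*,\mathbf p)>U^*$. So for all $\mathbf g\in\mathcal D$, $\mathbf y\ge0$ and $\mathbf x\in\mathcal X$,
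$$\Lambda(\mathbf g,\mathbf y,\mathbf x;\mathbf p)\le\Lambda(\mathbf g,\mathbf 0,\mathbf x;\mathbf p)\le L(\mathbf g,\mathbf p)\le U^*.\qquad\square$$

**Proof of Theorem 1:** Fix any shadow price vector $\mathbf p^*$. For $\mathbf g\in\mathcal D$ let
$$W_{\mathbf g}(t)=\frac1{2\gamma}\|\mathbf f(t)-\mathbf g\|^2+\frac12\|\mathbf p(t)-\mathbf p^*\|^2.$$
For almost every $t$,
$$\begin{aligned}\dot W_{\mathbf g}&\le\sum_c(f_c-g_c)\big(U_c'(f_c)-q^c_{\mathrm{Src}(c)}\big)+(\mathbf p-\mathbf p^*)\cdot\mathbf a(\mathbf f,\mathbf y,\mathbf x)\\
&\le\big[\Lambda(\mathbf f,\mathbf y,\mathbf x;\mathbf p)-\Lambda(\mathbf g,\mathbf y,\mathbf x;\mathbf p)\big]+\big[\Lambda(\mathbf f,\mathbf y,\mathbf x;\mathbf p^*)-\Lambda(\mathbf f,\mathbf y,\mathbf x;\mathbf p)\big]\\
&\le L(\mathbf f,\mathbf p^*)-L(\mathbf g,\mathbf p).\end{aligned} \tag{6}$$
The first line uses (4) and the fact that $(s-s')(b)^+_s\le(s-s')b$ for $s,s'\ge0$. The second uses that $\Lambda$ is concave in $\mathbf f$ and affine in $\mathbf p$. The third uses the definition of $L$ and the fact that $(\mathbf y,\mathbf x)$ attains $L(\mathbf g,\mathbf p)$.

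*Step 1: The trajectory is bounded and eventually Lipschitz.* By (6) and Lemma 1, $\dot W_{\mathbf f^*}\le U^*-U^*=0$. Thus $W_{\mathbf f^*}$ is nonincreasing and converges, and the trajectory is bounded.

Choose a time $t_0>0$ at which every $U_c'(f_c(t_0))$ is finite. Suppose $U'_c(0)=\infty$. Then $f_c(t_0)>0$, and since the queues are bounded, (4) makes $f_c$ increase whenever it is below some $\delta>0$. So $f_c(t)\ge\min\{\delta,f_c(t_0)\}$ for $t\ge t_0$. It follows that after $t_0$ the rates stay in a compact subset of $\mathcal D$ on which every $U'_c$ is bounded. The right sides of (4) are then bounded, so the trajectory is Lipschitz on $[t_0,\infty)$.

From now on, let $(\hat{\mathbf f},\hat{\mathbf p})$ be any limit point of the trajectory as $t\to\infty$. By Step 1 one exists, and $\hat{\mathbf f}\in\mathcal D$.

*Step 2: If $W_{\mathbf g}(t)$ converges, then*
$$L(\mathbf g,\hat{\mathbf p})\le L(\hat{\mathbf f},\mathbf p^*). \tag{7}$$
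Otherwise, by continuity, the last line of (6) is at most some $-\varepsilon<0$ while the trajectory is in a certain ball around $(\hat{\mathbf f},\hat{\mathbf p})$. The trajectory visits the concentric ball of half the radius at arbitrarily late times. Being Lipschitz, it stays in the larger ball for at least a fixed time $\tau>0$ after each visit. So $W_{\mathbf g}(t+\tau)\le W_{\mathbf g}(t)-\varepsilon\tau$ for arbitrarily large $t$, which contradicts convergence.

*Step 3: The rates converge.* By Step 1, (7) holds for $\mathbf g=\mathbf f^*$. With Lemma 1(a) this gives
$$L(\hat{\mathbf f},\mathbf p^*)\ge L(\mathbf f^*,\hat{\mathbf p})\ge U^*\qquad\text{and}\qquad L(\mathbf f^*,\mathbf p^*)\ge U^*.$$
By Lemma 1(b), both $\hat{\mathbf f}$ and $\mathbf f^*$ therefore maximize the strictly concave function $L(\cdot,\mathbf p^*)$, so $\hat{\mathbf f}=\mathbf f^*$. The limit point was arbitrary, hence $\mathbf f(t)\to\mathbf f^*$.

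*Step 4: $\hat{\mathbf p}$ is a shadow price vector.* For every $\mathbf g\in\mathcal D$, the function
$$W_{\mathbf g}(t)=W_{\mathbf f^*}(t)+\frac1{2\gamma}\Big(\|\mathbf f(t)-\mathbf g\|^2-\|\mathbf f(t)-\mathbf f^*\|^2\Big)$$
converges, by Steps 1 and 3. So (7) gives $L(\mathbf g,\hat{\mathbf p})\le L(\mathbf f^*,\mathbf p^*)\le U^*$ for every $\mathbf g\in\mathcal D$, and Lemma 1(b) applies.

*Step 5: The queues converge.* Step 1 holds for any shadow price vector, and hence for $\hat{\mathbf p}$. Therefore
$$\frac1{2\gamma}\|\mathbf f(t)-\mathbf f^*\|^2+\frac12\|\mathbf p(t)-\hat{\mathbf p}\|^2$$
is nonincreasing. It tends to zero along a sequence of times, because $(\mathbf f^*,\hat{\mathbf p})$ is a limit point. So it tends to zero, and the theorem holds with $(\boldsymbol\mu^*,\boldsymbol\xi^*)=\hat{\mathbf p}$. □
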